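# CONVERGENCE OF THE BRANCHING PARTICLE FILTER FOR UNBOUNDED OBSERVATIONS: THE CUBIC GROWTH THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous time branching particle filter, with a fixed branching period and a finite horizon, when the observation function $h$ is unbounded. The signal is a diffusion with Lipschitz coefficients, bounded diffusion matrix and sub-Gaussian initial law, such as a regularized stochastic vortex system. If the local Lipschitz constant of $h$ is $O(|x|^{p-1})$ with $p<3$, we prove convergence at rate $n^{-1/2}$ in every $L^q$, $q<2$, under the physical probability. For each $p>3$ we give a Brownian example with no polynomial rate. We also bound the mean square error for all $p\ge1$. Examples show that the form of this bound is optimal for $p=1$, for $p\ge3$, and, when the noise is additive, for $1<p<3$.

*2020 Mathematics Subject Classification.* Primary 60G35; Secondary 65C35.

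*Key words and phrases.* Nonlinear filtering, particle filter, unbounded observation function, cubic sensor, stochastic vortex model.

## 1. Introduction

Many quantities that one measures in a vortex flow are unbounded functions of the state. A vortex position is linear, the angular impulse is quadratic, and the velocity at a probe is singular. The convergence theory of continuous time particle filters, however, was built for bounded observation functions; see D. Crisan [7] and A. Bain and D. Crisan [2, Chapter 9].

S. S. Sritharan and M. Xu [17, Theorem 5.7] proved a mean square bound $C/n$ for the unnormalized branching filter with $n$ particles, under the reference probability. They assume that $|h(X_t)|$ is dominated by a deterministic function of $t$. If $X_t$ has a positive density, this forces $h$ to be essentially bounded, so even a linear sensor is excluded. The recent rates for controlled filtering in [3] concern smooth sensors on a torus. In discrete time there are results for unbounded test functions [14], unbounded importance weights [15], and noncompact state spaces [18], [9]. They treat a fixed observation record or a fixed potential.

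The closest work on errors averaged over the data concerns a single importance sampling step. Its error is governed by the density of the posterior with respect to the prior [1], [6]. F. González, V. Elvira and J. Míguez [12] showed that, for $1\le q\le2$, the averaged $L^q$ error has order $n^{-1/2}$ exactly when a mixed moment of this density is finite. They verify this for several finite dimensional models, including linear Gaussian models and bounded sensors. The second moment can be infinite for a sub-Gaussian variable observed in Gaussian noise [11], [4].

We estimate such moments when a whole diffusion path is observed through an unbounded nonlinear sensor, and we carry the estimates through the branching steps. For bounded diffusion matrices and sub-Gaussian initial laws, the Monte Carlo rate holds in $L^q$, $q<2$, whenever the gradient of $h$ grows with an exponent below $2$ (Theorem 5.2). The cubic sensor is the exact threshold (Theorem 6.2). We also prove consistency, with an explicit bound, whenever $\int_0^T|h(X_s)|^2ds<\infty$ almost surely. We know of no earlier result that identifies this threshold.

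We now fix the filtering problem. On $(\Omega,\mathcal F,P)$ let

$$dX_t=f(X_t)dt+\sigma(X_t)dW_t,\qquad dY_t=h(X_t)dt+dB_t,\quad Y_0=0. \tag{1.1}$$

Here $W$ and $B$ are Brownian motions in $\mathbb R^d$ and $\mathbb R^m$, and $X_0,W,B$ are independent. Throughout, $f$ and $\sigma$ are globally Lipschitz, $h$ is Borel, $T$ is fixed, and $H_t=h(X_t)$ satisfies

$$\int_0^T|H_s|^2ds<\infty\quad\text{a.s.} \tag{1.2}$$

Put $\mathcal X=\sigma(X_0,W)$, $\mathcal Y_t=\sigma(Y_s,s\le t)$ and

$$Z_t=\exp\Big(\int_0^tH_s\cdot dY_s-\frac12\int_0^t|H_s|^2ds\Big).$$

Conditioning on $\mathcal X$ shows that $d\tilde P=Z_T^{-1}dP$ is a probability. Under $\tilde P$ the law of $(X_0,W)$ is unchanged and $Y$ is a Brownian motion independent of $\mathcal X$. The unnormalized and normalized filters are

$$\rho_t(\phi)=\tilde E[\phi(X_t)Z_t|\mathcal Y_t],\qquad \pi_t(\phi)=E[\phi(X_t)|\mathcal Y_t]=\rho_t(\phi)/\rho_t(1).$$

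Section 2 describes the vortex model and proves three estimates for the signal. Section 3 turns them into bounds on the likelihood. Section 4 defines the particle filter and bounds its error given the observations. The main theorem is in Section 5, and the lower bounds are in Section 6.

## 2. Stochastic Vortex Model and Estimates for the Signal

Let $K(x)=(-x_2,x_1)/(2\pi|x|^2)$ be the Biot–Savart kernel, with $K(0)=0$. For $N$ vortices with intensities $\alpha_j$ and core size $\epsilon_0>0$, take $d=2N$ and

$$f^i(x)=\sum_{j=1}^N\alpha_jK(x^i-x^j)\big(1-e^{-|x^i-x^j|^2/\epsilon_0^2}\big),\qquad i=1,\dots,N. \tag{2.1}$$

This drift is bounded and Lipschitz. Its particular form is used only in Theorem 6.3. Our rates are proved under the following two conditions, where $p\ge1$.

**(S)** $\sigma$ is bounded, and $E\exp(c|X_0|^2)<\infty$ for some $c>0$.

**(H$_p$)** $|h(x)-h(y)|\le L(1+|x|+|y|)^{p-1}|x-y|$ for all $x,y$.

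No ellipticity is assumed. Vortex positions satisfy (H$_1$), and the angular impulse $\sum_j\alpha_j|x^j|^2$ satisfies (H$_2$).

For a path $v$ on $[0,T]$, write $\|v\|$ for its $L^2$ norm and $|v|_\infty$ for its supremum norm. A prime denotes an independent copy, and $E'$ integrates over that copy only. Positive constants $C,c$ may change from line to line and never depend on $n$.

Divide $[0,T]$ into $J$ intervals of length $\delta=T/J$, and set

$$\omega_j(v)=\sup_{0\le u\le\delta}|v_{j\delta+u}-v_{j\delta}|,\qquad 0\le j<J.$$

Let $M=\int_0^\cdot\varsigma\,dW$, where $\varsigma$ is predictable for a filtration $(\mathcal F_t)$ in which $W$ is a Brownian motion, and $|\varsigma|\le\kappa$ in Hilbert–Schmidt norm. The exponential martingale inequality [16, Chapter IV] gives $P(\omega_j(M)>x|\mathcal F_{j\delta})\le2d\exp(-x^2/(2d\kappa^2\delta))$. Hence, for some $c_0=c_0(\kappa,d)>0$,

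$$E\big[\exp(c_0\,\omega_j(M)^2/\delta)\,\big|\,\mathcal F_{j\delta}\big]\le2. \tag{2.2}$$

**Lemma 2.1.** *Let $V_t=V_0+\int_0^tb_sds+M_t$, with $M$ as above, $|b_s|\le\kappa(1+|V_s|)$ and $E\exp(|V_0|^2/\kappa^2)\le2$. For $R\ge1$ and $a\ge0$ put*

$$J=\lceil1+a+(aR)^{2/3}\rceil.$$

*There is a Borel set $\mathcal K$ of continuous paths with the following properties, where $C=C(\kappa,d,T)$.*

1. *$P(V\notin\mathcal K)\le Ce^{-R^2}$, and $|v|_\infty\le CR$ on $\mathcal K$.*
2. *$\mathcal K$ has a partition into at most $e^{CJ}$ Borel cells, and $a^2\|v-v'\|^2\le CJ$ whenever $v,v'$ lie in the same cell.*

*Proof.* Put $\vartheta^2=(J+R^2)/J^2$. Iterating (2.2) and using Markov's inequality,

$$P\Big(\sum_j\omega_j(M)^2>\delta(J+R^2)/c_0\Big)\le2^Je^{-J-R^2}\le e^{-R^2}.$$

The same bound with a single interval, together with the hypothesis on $V_0$, gives $|V_0|+|M|_\infty\le CR$ outside an event of probability $3e^{-R^2}$. Gronwall's inequality then gives $|V|_\infty\le CR$, and so $\omega_j(V)\le\omega_j(M)+CR\delta$. Property 1 follows for

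$$\mathcal K=\Big\{v:\ |v|_\infty\le CR,\ \sum_j\omega_j(v)^2\le CJ\vartheta^2\Big\}.$$

Classify $v\in\mathcal K$ by the lattice points $z_j=\lfloor v_{j\delta}/\vartheta\rfloor\in\mathbb Z^d$, $0\le j<J$. Since $R/\vartheta\le J$, the point $z_0$ takes at most $(CJ)^d$ values. By the Cauchy–Schwarz inequality, $\sum_j|z_{j+1}-z_j|_1\le CJ$. The number of possible sequences of increments is therefore at most $e^{CJ}(\sum_{k\in\mathbb Z}e^{-|k|})^{dJ}$. This bounds the number of cells.

Two paths in one cell differ on the $j$th interval by at most $\omega_j(v)+\omega_j(v')+\sqrt d\,\vartheta$. Thus $\|v-v'\|^2\le C\vartheta^2$. Finally $a^2\vartheta^2\le a+(aR)^{2/3}\le J$. □

Lemma 2.1 gives inverse moments of every order below one for randomly centred small ball probabilities. For martingales this improves to order one.

**Lemma 2.2.** *For $M$ as above and $b>0$, let $\mu_b(M)=E'\exp(-b\|M-M'\|^2)$. Then $E[1/\mu_b(M)]\le C(b,\kappa,d,T)$.*

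*Proof.* Apply Lemma 2.1 to $M$ with $a=\sqrt b$, so that $J\le CR^{2/3}$. On a cell $Q$ we have $\mu_b(M)\ge e^{-CJ}P(M\in Q)$. Summing over the cells gives $E[1_{\mathcal K}(M)/\mu_b(M)]\le\exp(CR^{2/3})$. With $R^2=\log u$ and $u\ge e$,

$$P(1/\mu_b(M)>u)\le Cu^{-1}\exp\big(C(\log u)^{1/3}\big).$$

Consequently

$$E[\mu_b(M)^{-\gamma}]\le C(\gamma,b,\kappa,d,T),\qquad0<\gamma<1. \tag{2.3}$$

Now choose a new $J\ge2$ such that $24bT\le c_0/\delta$. Put

$$M^k=M_{\cdot\wedge k\delta},\qquad G_k=M^{k+1}-M^k,\qquad \hat\mu_k=\mu_{3b}(M^k).$$

Then $\hat\mu_k$ is $\mathcal F_{k\delta}$-measurable and $\hat\mu_0=1$. Split $M-M'$ into $M-M^k$, $M^k-M'^k$ and $M'^k-M'$. The last term has conditional mean square norm at most $\kappa^2T^2$ given $\mathcal F'_{k\delta}$. Conditional Jensen's inequality gives

$$1/\mu_b(M)\le C\hat\mu_k^{-1}\exp(3b\|M-M^k\|^2),\qquad0\le k<J. \tag{2.4}$$

Let $\theta_k=4^k/\sum_{j<J}4^j$. By Cauchy–Schwarz, $\|M-M^k\|^2\le2\sum_{j\ge k}2^{j-k}\|G_j\|^2$, and hence

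$$\sum_k\theta_k\|M-M^k\|^2\le4\sum_j\theta_j\|G_j\|^2.$$

The geometric mean of the inequalities (2.4) with weights $\theta_k$ therefore yields

$$1/\mu_b(M)\le C\prod_kF_k^{\theta_k},\qquad F_k=\hat\mu_k^{-1}\exp(12b\|G_k\|^2).$$

Set $\gamma=(1-\theta_0)/(1-\theta_0/2)<1$, so that $\theta_0/2+\sum_{k\ge1}\theta_k/\gamma=1$. By Hölder's inequality,

$$E\prod_kF_k^{\theta_k}\le(EF_0^2)^{\theta_0/2}\prod_{k\ge1}(EF_k^\gamma)^{\theta_k/\gamma}.$$

Since $\|G_k\|^2\le T\omega_k(M)^2$, (2.2) gives $EF_0^2\le2$ and $EF_k^\gamma\le2E\hat\mu_k^{-\gamma}$. The last quantity is bounded by (2.3) applied to $M^k$. □

For Brownian motion the dependence on the scale is explicit.

**Lemma 2.3.** *For $a>0$ and every $w\in L^2([0,T];\mathbb R^d)$,*

$$E'\exp(-a^2\|w-W'\|^2)\le\cosh(\sqrt2aT)^{-d/2}. \tag{2.5}$$

*Moreover, there is $C_1=C_1(d,T)$ with the following property. For $a>0$ and $R\ge1$ there is a Borel set $\mathcal W\subset\{|w|_\infty\le C_1R\}$ such that $P(W\notin\mathcal W)\le6e^{-R^2}$ and*

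$$E\bigg[\frac{1_{\mathcal W}(W)}{E'\big[1_{\{|W'|_\infty\le C_1R\}}e^{-a^2\|W-W'\|^2}\big]}\bigg]\le2\cosh(\sqrt2aT)^d. \tag{2.6}$$

*Proof.* The covariance of $W$ has eigenvalues $T^2/(\pi^2(i-\frac12)^2)$, $i\ge1$, each of multiplicity $d$. List them as $\lambda_k$, with orthonormal eigenfunctions $e_k$, and put $\beta_k=a^2\lambda_k$. For $w=\sum_k\sqrt{\lambda_k}\,\xi_ke_k$, Gaussian integration gives

$$E'e^{-a^2\|w-W'\|^2}=\prod_k(1+2\beta_k)^{-1/2}\exp\Big(-\frac{\beta_k\xi_k^2}{1+2\beta_k}\Big).$$

Since $\prod_k(1+2\beta_k)=\cosh(\sqrt2aT)^d$, we obtain (2.5). When $w=W$, the $\xi_k$ are independent standard normal variables, and the reciprocal of the $k$th factor has mean $1+2\beta_k$. Hence $E[1/\mu_{a^2}(W)]=\cosh(\sqrt2aT)^d$.

Choose $C_1$ such that $P(|W|_\infty>C_1R)\le2e^{-R^2}$. Let $\nu_w$ be Wiener measure weighted by $e^{-a^2\|w-\cdot\|^2}$ and normalized. Under $\nu_w$ the coordinates are independent with laws $N(\theta_k\xi_k,1-\theta_k)$, where $\theta_k=2\beta_k/(1+2\beta_k)$. The mixture $E\nu_W$ is thus centred Gaussian, with independent coordinates of variances $\theta_k^2+1-\theta_k\le1$.

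By Anderson's inequality [5], decreasing the covariance of a centred Gaussian measure cannot decrease the mass of a closed symmetric convex set. Therefore $E\nu_W(|w'|_\infty>C_1R)\le2e^{-R^2}$. Take

$$\mathcal W=\{w:\ |w|_\infty\le C_1R,\ \nu_w(|w'|_\infty\le C_1R)\ge1/2\}.$$

Markov's inequality gives $P(W\notin\mathcal W)\le6e^{-R^2}$. On $\mathcal W$ the denominator in (2.6) is at least $\mu_{a^2}(W)/2$. □

## 3. Nonlinear Filtering Problem with an Unbounded Sensor

If $F$ is a function of $(X_0,W,Y)$, then $F'$ denotes the same function of $(X_0',W',Y)$. The observation path is not copied. We use a version of $\int_s^tv\cdot dY$ that is jointly measurable in $v\in L^2$ and $Y$, obtained by expanding $v$ in the Haar basis. It agrees almost surely with the Itô integral for the signal, for its copy, and for the particles of Section 4. Indeed, under $\tilde P$ their paths on the relevant interval are independent of the increments of $Y$ on that interval.

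Define $\iota_t=Z_t/\rho_t(1)$. For nonnegative $\mathcal X\vee\mathcal Y_t$-measurable $F$, Bayes' formula reads

$$E[F|\mathcal Y_t]=E'[\iota_t'F']. \tag{3.1}$$

Fix $0\le s\le t\le T$ and put

$$Z_{s,t}=\frac{Z_t}{Z_s},\qquad I_{s,t}=\frac{\iota_t}{\iota_s}=\frac{Z_{s,t}}{E'[\iota_s'Z_{s,t}']},\qquad D^2=\int_s^t|H_u-H_u'|^2du.$$

For $A\in\mathcal X$ with $P(A)>0$, define

$$I^A=\frac{1_AZ_{s,t}}{E'[\iota_s'1_A'Z_{s,t}']},\qquad \mu^A=E'[\iota_s'1_A'e^{-D^2}].$$

By (3.1),

$$1_AI_{s,t}=P(A|\mathcal Y_t)\,I^A\le I^A. \tag{3.2}$$

The next lemma integrates out the observation noise. It is an analogue, for the likelihood ratio itself, of the bounds on mutual information due to D. Haussler and M. Opper [13].

**Lemma 3.1.** *We have $E[I^A|\mathcal X\vee\mathcal Y_s]\le1_A/\mu^A$. In particular, suppose that $A$ is partitioned into events $A_1,\dots,A_\ell\in\mathcal X$, and that $D\le D_0$ whenever the signal and its copy lie in the same $A_i$. Then $EI^A\le\ell e^{D_0^2}$.*

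*Proof.* With $\xi=\int_s^t(H_u-H_u')\cdot dB_u$, we have $Z_{s,t}'/Z_{s,t}=\exp(-\xi-D^2/2)$. Let $\nu$ be the probability for the copy with density $\iota_s'1_A'e^{-D^2}/\mu^A$. On $A$, Jensen's inequality gives

$$I^A=\frac1{\mu^A\int e^{-\xi+D^2/2}d\nu}\le\frac1{\mu^A}\int e^{\xi-D^2/2}d\nu.$$

Both $\mu^A$ and $\nu$ are $\mathcal X\vee\mathcal Y_s$-measurable. Given this $\sigma$-field and the copy, $\xi$ has law $N(0,D^2)$. This proves the first claim.

For the second, note that $\mu^A\ge e^{-D_0^2}P(A_i|\mathcal Y_s)$ on $A_i$, and that $E[1_{A_i}/P(A_i|\mathcal Y_s)]\le1$. □

Assume (S) and (H$_p$). Apply Lemma 2.1 to $X$ with $a=CLR^{p-1}$, a Lipschitz constant of $h$ on the ball that contains the paths in $\mathcal K$. Call the resulting set $\mathcal K_R$. By Lemma 3.1, every $A\in\mathcal X$ of positive probability contained in $\{X\in\mathcal K_R\}$ satisfies

$$EI^A\le C\exp\big(CLR^{p-1}+CL^{2/3}R^{2p/3}\big),\qquad\text{while}\qquad P(X\notin\mathcal K_R)\le Ce^{-R^2}. \tag{3.3}$$

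Here $C$ does not depend on $L,R,s,t$. Both powers of $R$ in the first bound are below $2$ exactly when $p<3$.

**Proposition 3.2.** *Assume* (S) *and* (H$_p$)*, and let $\frac12\le\gamma<1$. If $p<3$, then*

$$\sup_{0\le s\le t\le T}E\big[(E[I_{s,t}|\mathcal Y_t])^\gamma\big]<\infty.$$

*The same holds for $p=3$ if $L\le L_0$, where $L_0>0$ depends on $\gamma$, $T$ and the signal.*

*Proof.* The events $A_j=\{X\in\mathcal K_j\setminus\bigcup_{i<j}\mathcal K_i\}$, $j\ge1$, partition $\Omega$ up to a null set. We discard those of probability zero. Use (3.2), the subadditivity of $x^\gamma$, Hölder's inequality, and $\gamma/(1-\gamma)\ge1$:

$$E\big[(E[I_{s,t}|\mathcal Y_t])^\gamma\big]\le\sum_jE\big[P(A_j|\mathcal Y_t)^\gamma E[I^{A_j}|\mathcal Y_t]^\gamma\big]\le\sum_jP(A_j)^{1-\gamma}(EI^{A_j})^\gamma.$$

By (3.3), the $j$th term is at most

$$C\exp\big(-(1-\gamma)(j-1)^2+CLj^{p-1}+CL^{2/3}j^{2p/3}\big).$$

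This is summable in both cases. □

For $n\ge2$ define

$$e_n=\begin{cases}
n^{-1}(\log n)^{d/2},&p=1,\\
n^{-1}\exp\big(C(\log n)^{(p-1)/2}\big),&1<p<3,\ \sigma\text{ constant},\\
n^{-1}\exp\big(C(\log n)^{p/3}\big),&1<p<3,\ \sigma\text{ not constant},\\
\exp\big(-c(\log n)^{2/(p-1)}\big),&p\ge3.
\end{cases} \tag{3.4}$$

**Proposition 3.3.** *Under* (S) *and* (H$_p$) *there are $C,c>0$ such that $E[1\wedge(I_{s,t}/n)]\le Ce_n$ for all $n\ge2$ and $0\le s\le t\le T$.*

*Proof.* It suffices to treat large $n$. By (3.2) and (3.3),

$$E[1\wedge(I_{s,t}/n)]\le Ce^{-R^2}+Cn^{-1}\exp\big(C(R^{p-1}+R^{2p/3})\big).$$

For $1<p<3$, the choice $R^2=\log n$ gives the third line of (3.4). For $p\ge3$, the choice $R^{p-1}=c\log n$ with $c$ small gives the fourth line.

For the first two lines, put $\hat W_u=W_{s+u}-W_s$ and $M_u=\int_s^{s+u}\sigma(X_v)dW_v$ for $u\in[0,T]$. Gronwall's inequality gives

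$$\int_s^t|X_u-X_u'|^2du\le C\big(|X_s-X_s'|^2+\|M-M'\|^2\big). \tag{3.5}$$

Let $R^2=\log n$. By Lemma 2.1, $P(|X_s|>C_2R)\le C/n$ for some constant $C_2$.

*The case $p=1$.* Let $Q$ be a unit cube such that $A=\{X_s\in Q\}$ has positive probability. Given $\mathcal Y_s$, let $\bar P$ be the law of $(X_0,W)$ weighted by $\iota_s1_A/P(A|\mathcal Y_s)$. This density depends only on the signal up to time $s$. Hence, under $\bar P$, the process $M$ is still a stochastic integral with bounded integrand against the Brownian motion $\hat W$. By (3.1), (3.5) and Lemma 2.2,

$$E[1_A/\mu^A|\mathcal Y_s]=\bar E\Big[\frac1{\bar E'e^{-D^2}}\Big]\le C\,\bar E\Big[\frac1{\bar E'e^{-C\|M-M'\|^2}}\Big]\le C.$$

The constant is deterministic and does not depend on $Q$. Thus $EI^A\le C$ by Lemma 3.1. Cover the ball of radius $C_2R$ by $CR^d$ unit cubes and use (3.2). This gives the bound $CR^d/n$.

*The case of constant $\sigma$ and $1<p<3$.* Suppose that $|X_s|,|X_s'|\le C_2R$ and $|\hat W|_\infty,|\hat W'|_\infty\le C_1R$. Then both signals are bounded by $CR$ on $[s,t]$, so (3.5) gives

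$$D^2\le a^2\big(|X_s-X_s'|^2+\|\hat W-\hat W'\|^2\big),\qquad a=CR^{p-1}\ge1.$$

Take $\mathcal W$ from Lemma 2.3 and put $A=\{|X_s|\le C_2R,\ \hat W\in\mathcal W\}$, so that $P(A^c)\le C/n$. Partition the ball of radius $C_2R$ into at most $(CaR)^d$ sets $Q$ of diameter at most $1/a$. Since $\hat W'$ is independent of $(\iota_s',X_s')$, on $A\cap\{X_s\in Q\}$ we have

$$\mu^\Omega\ge e^{-1}\pi_s(Q)\,E'\big[1_{\{|\hat W'|_\infty\le C_1R\}}e^{-a^2\|\hat W-\hat W'\|^2}\big].$$

Also $\hat W$ is independent of $\sigma(X_s)\vee\mathcal Y_s$. Lemma 3.1 for the event $\Omega$, together with (2.6), yields

$$E[1_AI_{s,t}]\le E[1_A/\mu^\Omega]\le C(aR)^d\cosh(\sqrt2aT)^d\le\exp(CR^{p-1}).$$

This gives the second line of (3.4). □

## 4. Particle Filter Method

We use the algorithm of [2] and [17]. Fix a branching period $\varepsilon>0$, and start $n$ particles independently from the law of $X_0$. On $[i\varepsilon,(i+1)\varepsilon)$ the particles $X_j^n$ solve the signal equation with independent Brownian motions. They carry the weights

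$$w_j(t)=\exp\Big(\int_{i\varepsilon}^th(X_j^n(s))\cdot dY_s-\frac12\int_{i\varepsilon}^t|h(X_j^n(s))|^2ds\Big),\qquad\bar w_j=\frac{w_j}{\sum_kw_k}.$$

At the end of the interval, particle $j$ is replaced by $\lambda_j$ offspring at its position, and all weights are reset to $1$. We require $\sum_j\lambda_j=n$ and, conditionally on the past,

$$E\lambda_j=n\bar w_j,\qquad\operatorname{Var}\lambda_j\le n\bar w_j,\qquad\operatorname{Cov}(\lambda_i,\lambda_j)\le0\quad(i\ne j). \tag{4.1}$$

The minimal variance branching of [17] has these properties by [2, Proposition 9.3]. So does multinomial resampling.

The random numbers used by the algorithm are independent of $(X_0,W,B)$. By induction over the intervals, the law of each particle segment is absolutely continuous with respect to that of the corresponding signal segment. The weights are therefore well defined under (1.2). The approximations are

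$$\pi_t^n=\sum_j\bar w_j(t)\delta_{X_j^n(t)},\qquad\rho_t^n=\Big(\prod_{i=1}^{[t/\varepsilon]}\frac1n\sum_jw_j(i\varepsilon-)\Big)\frac1n\sum_jw_j(t)\delta_{X_j^n(t)}.$$

Fix $t\le T$, and put $r=[t/\varepsilon]+1$ and $t_k=k\varepsilon\wedge t$ for $0\le k\le r$. For $u\in(0,\infty]$ and $1\le k\le l\le r$, let

$$\Phi_{k,l}=E[I_{t_{k-1},t_l}\wedge u\,|\,\mathcal Y_{t_l}],\qquad\Psi_{k,l}=P(I_{t_{k-1},t_l}>u\,|\,\mathcal Y_{t_l}).$$

Denote their sums over all such pairs by $\Phi_t(u)$ and $\Psi_t(u)$. The next proof combines the standard martingale decomposition of Feynman–Kac particle systems [8] with a truncation in the spirit of S. Chatterjee and P. Diaconis [6].

**Proposition 4.1.** *There is $C$, depending only on $T/\varepsilon$, such that for every Borel $\phi$ with $|\phi|\le1$,*

$$E\Big[\frac{|\rho_t^n(\phi)-\rho_t(\phi)|}{\rho_t(1)}\,\Big|\,\mathcal Y_t\Big]\le C\Big(\sqrt{\Phi_t(u)/n}+\Psi_t(u)\Big), \tag{4.2}$$

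$$E\big[(\pi_t^n(\phi)-\pi_t(\phi))^2\,\big|\,\mathcal Y_t\big]\le C\big(\Phi_t(u)/n+\Psi_t(u)\big). \tag{4.3}$$

*Proof.* We may assume $0\le\phi\le1$. Freeze $Y$, and write $\mathbf E$ for expectation over the algorithm. We may also assume $\Phi_t(u)<\infty$.

The signal segments on $[t_{k-1},t_k]$ form a Markov chain, whose transition operators we denote by $P_k$. Let $\xi_k^j$ be the particle segments, and regard $g_k=I_{t_{k-1},t_k}$ as a function of the $k$th segment. If the last interval has length zero, then $g_r=1$. Put $\psi_0=1$ and

$$\Gamma_k(F)=\frac{\psi_{k-1}}n\sum_jF(\xi_k^j),\qquad\psi_k=\Gamma_k(g_k).$$

Let $\mathcal G_k$ be generated by the system up to the end of the $k$th segment, before branching, with $\mathcal G_0$ trivial.

For $F\ge0$ and $k\ge2$, (4.1) gives $\mathbf E[\Gamma_k(F)|\mathcal G_{k-1}]=\Gamma_{k-1}(g_{k-1}P_kF)$. By induction,

$$\mathbf E\Gamma_k(F)=E'[\iota'_{t_{k-1}}F'],\qquad\mathbf E\psi_k=1. \tag{4.4}$$

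Given $\mathcal G_{k-1}$, the variance of $\sum_jF(\xi_k^j)$ has two parts. The independent motions contribute $n\sum_j\bar w_j(P_k(F^2)-(P_kF)^2)(\xi_{k-1}^j)$. Since $F\ge0$, (4.1) shows that the branching contributes at most $n\sum_j\bar w_j(P_kF)^2(\xi_{k-1}^j)$. Hence

$$\operatorname{Var}(\Gamma_k(F)|\mathcal G_{k-1})\le\frac{\psi_{k-1}}n\,\mathbf E[\Gamma_k(F^2)|\mathcal G_{k-1}]. \tag{4.5}$$

For $k=1$ this holds by independence.

Fix $l\le r$. For $k\le l$, let $v_k$ be the conditional expectation under $E'$ of $I'_{t_{k-1},t_l}\phi(X'_{t_l})$, given the $k$th segment. Then $v_k=g_kP_{k+1}v_{k+1}$ for $k<l$. Thus $(\Gamma_k(v_k))_{k\le l}$ is a martingale with mean $\pi_{t_l}(\phi)$, and

$$\Delta_l(\phi):=\Gamma_l(v_l)-\pi_{t_l}(\phi)=\sum_{k\le l}(U_k+V_k).$$

Here $U_k$ and $V_k$ are $\Gamma_k(v_k\wedge u)$ and $\Gamma_k((v_k-u)^+)$, each centred given $\mathcal G_{k-1}$.

Let $\chi(x)=\int_0^x2(y\wedge u)dy$. The functions $\chi$ and $(x-u)^+$ are convex and nondecreasing, and $(x\wedge u)^2\le\chi(x)\le2x(x\wedge u)$. By the Markov property, $v_k$ is also the conditional expectation given the whole path up to $t_k$. Conditional Jensen's inequality, (4.4) and (3.1) therefore give

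$$\mathbf E\Gamma_k((v_k\wedge u)^2)\le2\Phi_{k,l},\qquad\mathbf E\Gamma_k((v_k-u)^+)\le\Psi_{k,l}.$$

Using (4.5), Cauchy–Schwarz and $\mathbf E\psi_{k-1}=1$, we obtain

$$\mathbf E|U_k|\le\sqrt{2\Phi_{k,l}/n},\qquad\mathbf E[U_k^21_{\{\psi_{k-1}\le2\}}]\le4\Phi_{k,l}/n,\qquad\mathbf E|V_k|\le2\Psi_{k,l}.$$

Since $\Delta_r(\phi)=(\rho_t^n(\phi)-\rho_t(\phi))/\rho_t(1)$, (4.2) follows.

For (4.3), let $\tau=\inf\{k:\psi_k>2\}$. On $\{\tau\ge l\}$ we may replace each $U_k$ by $U_k1_{\{\psi_{k-1}\le2\}}$, and these variables are orthogonal. As $(x+y)^2\wedge1\le2x^2+2|y|$,

$$\mathbf E[\Delta_l(\phi)^2\wedge1;\ \tau\ge l]\le\sum_{k\le l}\big(8\Phi_{k,l}/n+4\Psi_{k,l}\big). \tag{4.6}$$

On $\{\tau=l\}$ we have $\Delta_l(1)=\psi_l-1>1$. So the right side of (4.6) also bounds the probability of $\{\tau=l\}$. Adding these bounds for $l<r$ to (4.6) for $l=r$ gives

$$\mathbf E[\Delta_r(\phi)^2\wedge1]\le8\Phi_t(u)/n+4\Psi_t(u).$$

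Finally, $\pi_t^n(\phi)-\pi_t(\phi)=\Delta_r(\phi)-\pi_t^n(\phi)\Delta_r(1)$, and the left side lies in $[-1,1]$. This proves (4.3). □

## 5. Convergence Results

With suprema over Borel functions $|\phi|\le1$, define

$$\mathcal E_n(t)=\sup_\phi E\big[(\pi_t^n(\phi)-\pi_t(\phi))^2\big],\qquad\mathcal U_n(t)=\sup_\phi\tilde E|\rho_t^n(\phi)-\rho_t(\phi)|.$$

On the $\sigma$-field generated by $\mathcal Y_t$ and the random numbers of the algorithm, $dP/d\tilde P=\rho_t(1)$. Hence the $P$-expectation of the left side of (4.2) equals $\tilde E|\rho_t^n(\phi)-\rho_t(\phi)|$.

Our first result needs neither (S) nor (H$_p$).

**Theorem 5.1.** *For every Borel $h$ satisfying* (1.2)*,*

$$\sup_{t\le T}\big(\mathcal E_n(t)+\mathcal U_n(t)\big)\le Cn^{-1/8}+CP\Big(\int_0^T|h(X_s)|^2ds>\frac{\log n}8\Big),$$

*where $C$ depends only on $T/\varepsilon$. In particular, both errors tend to zero.*

*Proof.* Take $u=\sqrt n$ in Proposition 4.1, so that $\Phi_t(u)\le C\sqrt n$. We have $I_{s,t}=Z_{s,t}\,\rho_s(1)/\rho_t(1)$, with

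$$E[\rho_s(1)/\rho_t(1)]=1,\qquad E[Z_{s,t}|\mathcal X]\le e^{\|H\|^2}.$$

Applying Markov's inequality to each factor at level $n^{1/4}$ gives

$$P(I_{s,t}>\sqrt n)\le n^{-1/4}+n^{-1/8}+P\big(\|H\|^2>\tfrac18\log n\big).$$

Take expectations in (4.2) and (4.3). □

We can now prove the main theorem.

**Theorem 5.2.** *Assume* (S) *and* (H$_p$)*.*

(i) *Let $1\le p<3$. There are $\mathcal Y_t$-measurable variables $\Theta_t$, with $\sup_{t\le T}E\Theta_t^\gamma<\infty$ for every $0<\gamma<1$, such that for all $n$, all $t\le T$ and all bounded Borel $\phi$,*

$$E\big[(\pi_t^n(\phi)-\pi_t(\phi))^2\,\big|\,\mathcal Y_t\big]\le\frac{\Theta_t}n\|\phi\|_\infty^2. \tag{5.1}$$

*Moreover, for every $1\le q<2$,*

$$\sup_{t\le T}\big(E|\pi_t^n(\phi)-\pi_t(\phi)|^q\big)^{1/q}\le\frac{C_q\|\phi\|_\infty}{\sqrt n},\qquad\sup_{t\le T}\mathcal U_n(t)\le\frac C{\sqrt n}. \tag{5.2}$$

(ii) *Let $p=3$ and $1\le q<2$. Then* (5.2) *holds if $L$ is below a positive constant depending on $q$, $T$ and the signal.*

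(iii) *For every $p\ge1$ and $n\ge2$, with $e_n$ as in* (3.4)*,*

$$\sup_{t\le T}\mathcal E_n(t)\le Ce_n.$$

*For $p\ge3$ we also have $\sup_{t\le T}\mathcal U_n(t)\le C\exp(-c(\log n)^{2/(p-1)})$.*

*Proof.* Take $u=\infty$ in Proposition 4.1 and set $\Theta_t=C\Phi_t(\infty)$. Since $\Psi_t(\infty)=0$, (4.3) gives (5.1). The variable $\Theta_t$ is a sum of a bounded number of terms $CE[I_{t_{k-1},t_l}|\mathcal Y_{t_l}]$, so Proposition 3.2 bounds its moments.

For $|\phi|\le1$, conditional Jensen's inequality gives $E|\pi_t^n(\phi)-\pi_t(\phi)|^q\le n^{-q/2}E\Theta_t^{q/2}$. Likewise (4.2) gives $\mathcal U_n(t)\le Cn^{-1/2}E\Theta_t^{1/2}$. This proves (i). The last assertion of Proposition 3.2, with $\gamma=q/2$, proves (ii).

For (iii), take $u=n$. Proposition 3.3 gives $E[\Phi_t(n)/n+\Psi_t(n)]\le Ce_n$. Hence $\mathcal E_n(t)\le Ce_n$ and $\mathcal U_n(t)\le C(\sqrt{e_n}+e_n)$. □

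*Remark 5.3.* Under the hypothesis of [17], $\|H\|$ is bounded by a constant $G$. Lemma 3.1 with a single cell then gives $EI_{s,t}\le e^{4G^2}$, so $\mathcal E_n(t)\le C/n$ without (S).

*Remark 5.4.* The error in [17] is measured in $L^2(\tilde P)$. That norm cannot be kept for general unbounded sensors. For $t<\varepsilon$,

$$\tilde E(\rho_t^n(1)-\rho_t(1))^2=\frac1{2n}\tilde EE'(Z_t-Z_t')^2\ge\frac1{2n}EE'\Big(e^{\frac12\int_0^t|H_s|^2ds}-e^{\frac12\int_0^t|H_s'|^2ds}\Big)^2,$$

by the triangle inequality in $L^2$ given the two signal paths. The right side is infinite whenever $E\exp\int_0^t|H_s|^2ds=\infty$. For $X=W$ and $h(x)=b|x|^{p-1}x$ with $b>0$, this happens for every $t>0$ if $p>1$, and for $\sqrt2\,bt\ge\pi/2$ if $p=1$.

## 6. Sharpness of the Rates

Throughout this section $0<t<\varepsilon$, $t\le T$, and $D^2=\int_0^t|H_s-H_s'|^2ds$. Constants may depend on $t$. The next lemma reduces lower bounds to the tail of $\iota_t$. Part (a) follows the principle of [6], random sign test functions as in (b) are also used in [12], and (c) is a Hellinger affinity estimate related to [13].

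**Lemma 6.1.** (a) *For every $t'\in[t,T]$, $\mathcal U_n(t')\ge P(\iota_t>2n)$.*

(b) *If the law of $X_t$ has no atoms, then $P(\iota_t>n)\le5\sum_{j\ge0}\mathcal E_{2^jn}(t)$.*

(c) *For $A\in\mathcal X$, $S\in\mathcal Y_t$ and $u>0$,*

$$P(A\cap S\cap\{\iota_t\le u\})^2\le u\,P(S)\,EE'\big[1_A1_A'e^{-D^2/8}\big].$$

*Proof.* Given $Y$, the variables $y_j=w_j(t)/\rho_t(1)$ are independent copies of $\iota_t'$, with mean one.

(a) Let $\bar y$ be their average. Then $(\bar y-1)^+\ge\sum_j(y_j/n-1)^+$, so

$$E[|\bar y-1|\,|\mathcal Y_t]=2E[(\bar y-1)^+|\mathcal Y_t]\ge2E'(\iota_t'-n)^+\ge E'[\iota_t';\iota_t'>2n].$$

By (3.1), $\tilde E|\rho_t^n(1)-\rho_t(1)|\ge P(\iota_t>2n)$.

In the filtration generated by $Y$ and the particles, each weight is a $\tilde P$-martingale on its interval, as one sees by conditioning on the particle paths. Branching preserves total mass. Thus $\rho^n_\cdot(1)-\rho_\cdot(1)$ is a $\tilde P$-martingale, and its $L^1$ norm is nondecreasing.

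(b) Let $\phi$ take independent random signs on the cubes $Q$ of a grid. Averaging over the signs gives

$$\mathcal E_n(t)\ge E\sum_Q(\pi_t^n(Q)-\pi_t(Q))^2\ge E\sum_j\bar w_j(t)^2-2E\sup_Q\pi_t(Q).$$

By (3.1), $\pi_t$ has no atoms, so the last term vanishes as the mesh tends to zero. Jensen's inequality in $y_2+\dots+y_n$, followed by (3.1), now gives

$$\mathcal E_n(t)\ge nE\frac{y_1^2}{(y_1+n)^2}=E\frac{n\iota_t}{(n+\iota_t)^2}\ge\frac29P(n<\iota_t\le2n).$$

Sum this over $n,2n,4n,\dots$.

(c) Put $F=E[1_A\iota_t^{-1/2}|\mathcal Y_t]=\rho_t(1)^{-1/2}E'[1_A'(Z_t')^{1/2}]$. Then

$$EF^2=\tilde EE'\big[1_A1_A'(Z_tZ_t')^{1/2}\big]=EE'\big[1_A1_A'e^{-D^2/8}\big].$$

The probability in (c) is at most $\sqrt u\,E[1_SF]$. Apply Cauchy–Schwarz. □

The function $h(x)=b|x|^{p-1}x$ on $\mathbb R^d$, with $b>0$, satisfies (H$_p$).

**Theorem 6.2.** *In* (i) *and* (ii)*, let $X=X_0+W$ and $h(x)=b|x|^{p-1}x$.*

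(i) *Let $X_0=0$. Suppose that $p>3$, or that $p=3$ and $b\ge b_0(t,d)$. There is $C=C(t,p,d)$ such that*

$$\zeta_n=\exp\big(-C(b^{-1}\log n)^{2/(p-1)}\big)$$

*satisfies*

$$\inf_{t\le t'\le T}\mathcal U_n(t')\ge\zeta_n\ \text{ for all large }n,\qquad\mathcal E_n(t)\ge\zeta_n\ \text{ for infinitely many }n. \tag{6.1}$$

(ii) *Let $1\le p<3$ and $b=1$. There is an initial law satisfying* (S) *such that, for some $c>0$ and infinitely many $n$,*

$$\mathcal E_n(t)\ge c\,n^{-1}(\log n)^{d/2}\exp\big(c(\log n)^{(p-1)/2}\big).$$

(iii) *Let $d=1$, $X=e^W$ and $h(x)=x$. Here $f$, $\sigma$ and $h$ are linear, but $\sigma$ is unbounded. Then* (6.1) *holds with $\zeta_n=\exp(-C(\log\log n)^2)$.*

*Proof.* The identity

$$2\langle|x|^{p-1}x-|y|^{p-1}y,\,x-y\rangle=(|x|^{p-1}+|y|^{p-1})|x-y|^2+(|x|^{p-1}-|y|^{p-1})(|x|^2-|y|^2)$$

shows that, in (i) and (ii),

$$|h(x)-h(y)|\ge\tfrac b2|x|^{p-1}|x-y|. \tag{6.2}$$

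(i) For $R\ge1$ let $A=\{|W_s|\ge R\text{ for all }s\in[t/2,t]\}$. Requiring $|W_{t/2}|\ge R+1$ and an oscillation at most $1$ afterwards shows that $P(A)\ge e^{-CR^2}$. Condition on $W$ and $W'_{t/2}$, and apply (6.2) and (2.5) on an interval of length $t/2$. This gives

$$EE'[1_A1_A'e^{-D^2/8}]\le C\exp(-cbR^{p-1}),$$

with constants independent of $b$. Choose $R$ such that $cbR^{p-1}=2\log n$. Lemma 6.1(c), with $S=\Omega$, yields

$$P(\iota_t>2n)\ge P(A)-Cn^{-1/2}.$$

Fix the constant in $\zeta_n$ so that $P(A)\ge\zeta_n^{1/4}$. If $p>3$, or if $p=3$ and $b$ is large, then $n^{-1/2}=o(\zeta_n^{1/4})$. Hence $P(\iota_t>2n)\ge\frac12\zeta_n^{1/4}$ for large $n$, and Lemma 6.1(a) proves the first part of (6.1).

If $\mathcal E_n(t)<\zeta_n$ for all large $n$, then Lemma 6.1(b) and the monotonicity of $\zeta_n$ would give

$$P(\iota_t>n)\le5\zeta_n^{1/2}\sum_{j\ge0}\zeta_{3\cdot2^j}^{1/2}=O(\zeta_n^{1/2}).$$

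This is a contradiction.

(iii) Take $A=\{W_s\ge R\text{ for all }s\in[t/2,t]\}$. If both paths lie in $A$, then $|H_s-H_s'|\ge e^R|W_s-W_s'|$ on $[t/2,t]$. The proof of (i) applies with $e^R$ in place of $bR^{p-1}$, so that $R=\log\log n+O(1)$. The series $\sum_j\zeta_{3\cdot2^j}^{1/2}$ still converges.

(ii) We use a lacunary initial law, as in the finite dimensional examples of [11] and [4]. For $k\ge1$ let $R_k=10^k$, and let $O_k$ be the ball of radius $R_k$ centred at $(4R_k,0,\dots,0)$. Let $X_0$ be uniform on $O_k$ with probability $q_k$ proportional to $e^{-\eta R_k^2}$, where $\eta>0$ is chosen below. Then (S) holds. Define

$$A_k=\Big\{X_0\in O_k,\ \sup_{s\le t}|W_s|\le R_k\Big\},\qquad S_k=\{Y_t^1>tR_k^p\}.$$

On $A_k$ the first coordinate of $H_s$ is at least $2R_k^p$ for $s\le t$. Hence $P(A_k\cap S_k)\ge q_k/2$ for large $k$.

If $X_0\in O_j$ with $j<k$, then $|X_0|\le R_k/2$. In that case $S_k$ requires $\sup_{s\le t}|W_s|>R_k/4$ or $B_t^1>tR_k/4$. Therefore, for some $c_1=c_1(t,d)>0$,

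$$P(S_k)\le\sum_{j\ge k}q_j+Ce^{-c_1R_k^2}.$$

Choose $\eta<c_1$. Then $P(S_k)\le2q_k$ for large $k$.

On $A_k$, (6.2) gives $D^2/8\ge a^2\int_0^t|X_s-X_s'|^2ds$ with $a=cR_k^{p-1}\ge c$. For $z\in\mathbb R^d$ consider

$$EE'\exp\Big(-a^2\int_0^t|z+W_s-W_s'|^2ds\Big).$$

By (2.5) this is at most $Ce^{-ca}$. It is also at most $Ce^{-c|z|^2}$, because the integral is at least $t|z+\bar V|^2$, where $\bar V$ is the centred Gaussian time average of $W-W'$. Take the geometric mean of the two bounds. Given that $X_0$ and $X_0'$ lie in $O_k$, their difference has density at most $CR_k^{-d}$. Integrating over $z$ gives

$$EE'[1_{A_k}1_{A_k}'e^{-D^2/8}]\le Cq_k^2R_k^{-d}\exp(-c_2R_k^{p-1}).$$

Let $u_k=\lfloor c_3q_k^{-1}R_k^d\exp(c_2R_k^{p-1})\rfloor$ with $c_3$ small. By Lemma 6.1(c), $P(A_k\cap S_k\cap\{\iota_t\le u_k\})\le q_k/4$. Since $p<3$, we have $\log u_k\sim\eta R_k^2$. Thus, for large $k$,

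$$P(\iota_t>u_k)\ge q_k/4\ge c\,\ell(u_k),\qquad\ell(u)=u^{-1}(\log u)^{d/2}\exp\big(c(\log u)^{(p-1)/2}\big).$$

As $(p-1)/2<1$, we have $\sum_j\ell(2^ju)\le C\ell(u)$ for $u\ge2$. Lemma 6.1(b) therefore rules out $\mathcal E_n(t)=o(\ell(n))$. □

Since $|\pi_t^n(\phi)-\pi_t(\phi)|\le2\|\phi\|_\infty$, part (i) excludes, for $p>3$, every bound of the form $C\|\phi\|_\infty n^{-c}$ in every $L^q(P)$. For $p=3$, the Monte Carlo rate (5.2) holds for small $b$ and fails for large $b$. Part (ii) shows that $q=2$ cannot be allowed in (5.2), and that the first two lines of (3.4) are optimal up to their constants. Part (iii) shows that the boundedness of $\sigma$ cannot be dropped.

We finish with a vortex system observed through the unregularized velocity at the origin.

**Theorem 6.3.** *Let $f$ be given by* (2.1)*, let $\sigma$ be the identity, and let $X_0$ be deterministic with no vortex at the origin. Let $h(x)=\sum_j\alpha_jK(-x^j)$. Then* (1.2) *holds and, for $n\ge2$,*

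$$\sup_{s\le T}\big(\mathcal E_n(s)+\mathcal U_n(s)\big)\le C(\log n)^{-1/2}.$$

*If $N=1$ and $\alpha_1\ne0$, then $\mathcal U_n(t')\ge c(\log n)^{-1/2}$ for all $t'\in[t,T]$ and all large $n$. In that case also $\mathcal E_n(t)\ge c(\log n)^{-3/2}$ for infinitely many $n$.*

*Proof.* Fix $j$ and put $r_s=|X_s^j|$. The drift is bounded, so by Girsanov's theorem $r$ does not vanish on $[0,T]$. This gives (1.2). Let $\Lambda_s=\int_0^sr_u^{-2}du$. Itô's formula gives

$$\log\frac{r_s}{r_0}=M_s+\int_0^s\frac{X_u^j\cdot f^j(X_u)}{r_u^2}du,\qquad r_s=r_0+\beta_s+\int_0^s\Big(\frac1{2r_u}+\frac{X_u^j\cdot f^j(X_u)}{r_u}\Big)du,$$

where $M$ is a local martingale with $\langle M\rangle=\Lambda$ and $\beta$ is a Brownian motion. The second identity gives $\int_0^Tr_u^{-1}du\le2(r_T+|\beta_T|)+C$. The first then shows that $M^*=\sup_{s\le T}M_s$ satisfies $Ee^{M^*}<\infty$.

For $0<\lambda\le1$, the local martingale $\exp(\lambda M-\lambda^2\Lambda/2)$ is dominated by $e^{M^*}$, so it has mean one. Hence, for $s\le T$,

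$$\lambda^{-1}E\big[1-e^{-\lambda^2\Lambda_s/2}\big]=E\big[\lambda^{-1}(e^{\lambda M_s}-1)e^{-\lambda^2\Lambda_s/2}\big]\le Ee^{M^*}. \tag{6.3}$$

Taking $\lambda=u^{-1/2}$ gives $P(\Lambda_T>u)\le Cu^{-1/2}$. Since $|h(x)|^2\le C\sum_j|x^j|^{-2}$, Theorem 5.1 proves the upper bound.

Now let $N=1$, so that $f=0$ and $M_t=\log(r_t/r_0)$. As $\lambda\to0$, the middle term of (6.3) at $s=t$ converges to $EM_t$, by domination with $|M_t|+e^{M_t}$. Averaging the logarithm over circles gives

$$EM_t=E\log\big(1\vee|W_t|/r_0\big)>0.$$

Karamata's Tauberian theorem [10, XIII.5] states that $1-Ee^{-\theta\Lambda_t}\sim c\sqrt\theta$ as $\theta\to0$ implies $P(\Lambda_t>u)\sim c/\sqrt{\pi u}$. Thus $P(\Lambda_t>u)\ge cu^{-1/2}$ for large $u$.

If $|y|\ge2|x|$, then $|K(x)-K(y)|\ge1/(4\pi|x|)$. Otherwise $|x|^2+|y|^2\le5|x|^2$. Hence, for some $c_1>0$,

$$\frac{c_1}{|x|^2}\le\frac{|h(x)-h(y)|^2}8+\frac1{4(|x|^2+|y|^2)}. \tag{6.4}$$

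The process $\varrho=(|X|^2+|X'|^2)^{1/2}$ is a Bessel process of dimension four. By Itô's formula, $\varrho_s^{-1}\exp(\frac12\int_0^s\varrho_u^{-2}du)$ is a positive local martingale. Cauchy–Schwarz therefore gives

$$EE'\exp\Big(\frac14\int_0^t\varrho_u^{-2}du\Big)\le(EE'\varrho_t/\varrho_0)^{1/2}<\infty.$$

Let $A=\{\Lambda_t>2c_1^{-1}\log n\}$. By (6.4), $EE'[1_Ae^{-D^2/8}]\le Cn^{-2}$. Lemma 6.1(c) now yields, for large $n$,

$$P(\iota_t>2n)\ge P(A)-Cn^{-1/2}\ge c(\log n)^{-1/2}.$$

Both lower bounds follow from parts (a) and (b) of that lemma, since $\sum_j(\log(2^jn))^{-3/2}\le C(\log n)^{-1/2}$. □

*Remark 6.4.* Our constants depend on $T$ and $\varepsilon$. The lower bounds for $\mathcal U_n$ persist through all branching steps. Those for $\mathcal E_n$ are proved before the first branching and along a subsequence, which suffices to show that bounds uniform in $t\le T$ and $n$ are sharp. Two gaps remain. For nonconstant $\sigma$ and $1<p<3$, we only know that the optimal power of $\log n$ inside the exponential in (3.4) lies between $(p-1)/2$ and $p/3$. For the single vortex in Theorem 6.3, we determine the exact order of $\mathcal U_n$ but not that of $\mathcal E_n$.
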